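\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\En}{\mathcal E}
\newcommand{\Sh}{\Sigma^{1/2}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Large Deviations and Rare-Event Simulation\\ for Distribution Networks of Unbounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the distribution network of Blanchet, Li and Nakayama, overloaded nodes pass their
excess demand to their neighbors, and the total cost is the value of a linear program with Gaussian
input. We study the probability $\alpha$ that the cost exceeds its typical value by $k$, when the
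number of nodes $d$ grows and the safety margins stay bounded. We assume balanced routing and
summable correlations, but no symmetry, volume growth or spatial structure. One variational
formula, in terms of exit times of the routing chain, gives the order of $\log\alpha$ whenever
$k\gg\sqrt d$. It is asymptotically exact unless $\alpha$ is exponentially small in $k$. In the
same range we construct an asymptotically optimal importance sampling estimator whose total work
is $\mathrm{poly}(d)\,\alpha^{-o(1)}$. The exception never occurs in planar networks. On lattices
we evaluate the formula explicitly and find a first-order transition from Gaussian fluctuations
to a single localized cascade.
\end{abstract}

\noindent\textit{Key words:} distribution network; linear program; large deviations; importance
sampling; cascading failure; divisible sandpile

\section{Introduction}

A distribution network has $d$ nodes, each with a fixed supply of a divisible commodity and a
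random demand. A node that cannot meet its demand passes the excess to its neighbors in fixed
proportions, and this may overload them as well. The total amount passed on in equilibrium is the
optimal value of a linear program (LP). The network fails when this cost exceeds a threshold.

Blanchet, Li and Nakayama \cite{bln} introduced the model for power grids and for load balancing
among servers. They fix the network, let the supplies tend to infinity, and keep the threshold
small compared with the supplies. In that limit the decay rate of the failure probability is that
of the weakest node, and the routing does not affect it. They end by proposing to let the number
of nodes grow.

A large network with bounded safety margins behaves differently. A positive fraction of its nodes
is overloaded in a typical realization, so one overload is not rare. A large cost may come from a
slight excess everywhere, from a cascade confined to one region, or from both. Our goal is to
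determine which of these occurs, how likely it is, and how to simulate it. Let $\alpha(k)$ be the
probability that the cost exceeds its mean by $k$, where $k\gg\sqrt d$. The contributions are the
following.

1) We show that $-\log\alpha(k)$ has the order of an explicit minimum $J(k)$ over sets of nodes.
The two are asymptotically equal whenever $-\log\alpha(k)=o(k)$ (Theorem \ref{main}). No geometric
structure is assumed.

2) When $J(k)$ is of smaller order than both $d$ and the Gaussian exponent $k^2/d$, we show that a
failed network carries almost all of its excess cost on a nearly minimizing set of $O(J(k))$ nodes
(Theorem \ref{local}).

3) We construct an importance sampling (IS) estimator that is asymptotically optimal in the range
of 1), computational work included (Theorem \ref{is}). It requires neither $J(k)$ nor a minimizing
set.

4) We prove that $J(k)\le Ck^{2/3}$ in every planar network. Thus 1) and 3) hold there for all
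$k\gg\sqrt d$, and the failure probability is never exponentially small in $k$
(Theorem \ref{planar}).

5) On the $\nu$-dimensional torus we compute $J(k)$. The Gaussian regime ends at $k$ of order
$d^{(\nu+2)/(\nu+4)}$. Far beyond that point the exponent is an explicit multiple of
$k^{\nu/(\nu+2)}$ (Theorem \ref{lattice}).

The efficiency guarantees that we know for LPs with random input \cite{az,bln,dm} keep the
dimension fixed. The failure set is a union of half-spaces, so the mixture sampler of \cite{omc}
applies, but there are up to $2^d$ half-spaces. The LP is a clearing problem of the type in
\cite{en}, and its solution is the odometer of a divisible sandpile \cite{lmpu}. Bou-Rabee, Peres
and Sava-Huss \cite{bps} prove that the subcritical odometer has finite moments on bounded-degree
graphs. The moment bound in our Theorem \ref{moments} adapts their argument by random walk in
random scenery. On a directed line the cost is the area under a reflected random walk, for which
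tails of order $e^{-c\sqrt k}$ are known \cite{adm,bbrz,dmeyn}. We know of no sharp logarithmic
asymptotics for the cost on a general network, or on a lattice of dimension at least two.

Several ideas come from other settings. Covering the relevant gradients by a small net is the
method of nonlinear large deviations \cite{cd,eldan}. Here the gradients do not have low
complexity, and a net applies only after the bulk of the network has been separated from the
cascade. Our net combines smoothing, in the spirit of Donsker and Varadhan \cite{dv}, with Maurey's
sampling argument \cite{pisier}. The transition in 5) is analogous to those for sums with stretched
exponential tails \cite{nagaev} and for droplet formation \cite{bck}. The level-set argument behind
its constant is Talenti's \cite{talenti}. Importance sampling for the related problem of Brownian
motion among Poisson obstacles is studied in \cite{bdl}.

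Section \ref{s:model} sets out the model, and Section \ref{s:lp} gives the properties of the LP
that we need. Section \ref{s:asym} states the large deviations results and Section \ref{s:is} the
algorithm. Examples follow in Section \ref{s:ex} and comments in Section \ref{s:final}. The proofs
are in the appendices.

\section{Model Description}\label{s:model}

The nodes are $[d]=\{1,\dots,d\}$. Node $i$ sends a proportion $a_{ij}$ of its excess demand to
node $j$, and $A=(a_{ij})$ is an irreducible stochastic matrix. The supplies form a vector $s$ and
the demands a vector $D\sim N(\mu,\Sigma)$. Put $X=D-\mu$ and $b=s-\mu$, so that the net demand is
$X-b$. A prime denotes transposition. For a net demand $r$, the primal and dual programs of
\cite{bln} are
\begin{equation}\label{lp}
L(r)=\min\{\one'u:\ u\ge0,\ u\ge r+A'u\}=\sup_{y\in\Y}y'r,\qquad
\Y=\{y\ge0:\ y\le\one+Ay\}.
\end{equation}
Here $u_i$ is the demand shed by node $i$. The primal is feasible if and only if $\one'r\le0$, and
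otherwise $L(r)=\infty$. We call $r$ \emph{strictly feasible} if $\one'r<0$.

Fix $K\ge1$. Every network in this paper satisfies the following assumptions.
\begin{description}
\item[1] There is a vector $\pi$ with $\pi'A=\pi'$ and $1\le\pi_i\le K$.
\item[2] The pairs $\{i,j\}$ with $\max(a_{ij},a_{ji})\ge1/K$ form a connected graph.
\item[3] The margins satisfy $1/K\le b_i\le K$.
\item[4] The eigenvalues of $\Sigma$ are at least $1/K$, and $\sum_j|\Sigma_{ij}|\le K$ for all $i$.
\end{description}
Assumptions 1 and 2 hold for equal splitting on any connected undirected graph with degrees at most
$K$. They also hold on any such directed graph whose in-degrees equal its out-degrees.

Let $m$ and $\sigma^2$ be the mean and variance of $L(X-b)$ conditional on feasibility. We measure
the threshold from $m$ and define the failure probability
\[
\alpha(k)=P\{L(X-b)>m+k\}.
\]
Limits are taken along an arbitrary sequence of networks and thresholds such that
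\begin{equation}\label{regime}
d\to\infty,\qquad k/\sqrt d\to\infty.
\end{equation}
The positive constants $c,C$ depend only on $K$ and on any parameters shown as subscripts. We write
$\|\cdot\|$ for the Euclidean norm, and $X=\Sh G$ with $G$ standard Gaussian.

\section{Properties of the Primal and Dual Linear Programs}\label{s:lp}

\subsection{Exit Times and Optimal Solutions}

For a proper subset $S$ of $[d]$, let $y_S(i)$ be the expected time for the Markov chain with
transition matrix $A$ to leave $S$, starting from $i$. Thus $y_S=\one+Ay_S$ on $S$, and $y_S=0$ off
$S$. Let $\hat y_S$ be the same quantity for the reversed chain
$\hat A=(\pi_ja_{ji}/\pi_i)$. We use three elementary facts.
\begin{description}
\item[(P1)] The set $\Y$ contains every $y_S$. It is closed under coordinatewise maxima and under
$y\mapsto(y-t)^+$ for $t\ge0$. If $y\in\Y$ vanishes off $S$, then $y\le y_S$.
\item[(P2)] Let $r$ be strictly feasible. The primal feasible set is closed under minima, so the
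optimum $u(r)$ is its least element; compare \cite{bln,en}. Hence $u(r)=w(r)^+$ with
$w(r)=r+A'u(r)$, and both $u$ and $w$ increase with $r$. The sets $S(r)=\{i:w_i(r)>0\}$ and
$\bar S(r)=\{i:w_i(r)\ge0\}$ are proper, since $\one'w(r)^-=-\one'r>0$.
\item[(P3)] By complementary slackness, $y(r):=y_{S(r)}$ is dual optimal, and every dual optimal
$y$ satisfies $y_{S(r)}\le y\le y_{\bar S(r)}$.
\end{description}

\subsection{Stability of the Dual Solution}

\begin{theorem}\label{stable}
Let $r,\tilde r\le\bar r$, with $\bar r$ strictly feasible. Suppose that
\begin{equation}\label{hyp}
\|\hat y_{\bar S(\bar r)}\|_4^4\le Md,\qquad \sum_i|w_i(r)|^{-1/2}\le Md.
\end{equation}
If $y$ and $\tilde y$ are dual optimal for $r$ and $\tilde r$, then
$\|y\|_4,\|\tilde y\|_4\le C_Md^{1/4}$ and
\[
\|\tilde y-y\|\le C_M\sqrt d\,\big(\|\tilde r-r\|/\sqrt d\big)^{1/18}.
\]
\end{theorem}

The idea is that few nodes change between shedding and not shedding, and that exit times are
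insensitive to such a change. The proof is in Appendix \ref{a:stable}.

\subsection{Size of a Typical Solution}

\begin{theorem}\label{moments}
For $0<\delta\le1$ let $\G_\delta=\{\one'X<\delta\,\one'b/2\}$.
\begin{description}
\item[(a)] We have $P(\G_\delta^c)\le e^{-c_\delta d}$, $E[|w_i(X-b)|^{-1/2};\G_\delta]\le C$, and
\[
E\big[\|u(X-\delta b)\|_4^4+\|\hat y_{\bar S(X-\delta b)}\|_4^4\,;\ \G_\delta\big]\le C_\delta d.
\]
\item[(b)] For large $d$, we have $0\le m\le Cd$ and $cd\le\sigma^2\le Cd$.
\end{description}
\end{theorem}

In particular, (\ref{hyp}) holds with high probability even after the margins are cut to a small
fraction of their size. See Appendix \ref{a:moments} for the proof.

\section{Asymptotic Behavior}\label{s:asym}

For a proper subset $S$, possibly empty, and for the full set, define
\begin{equation}\label{rate}
J_S(k)=\frac{(k+b'y_S)^2}{2(\sigma^2+y_S'\Sigma y_S)},\qquad
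J_{[d]}(k)=\frac{(\one'b)^2}{2\,\one'\Sigma\one},\qquad J(k)=\min_{S\subseteq[d]}J_S(k).
\end{equation}
The empty set gives the Gaussian exponent $k^2/2\sigma^2$, and the full set corresponds to
infeasibility. Any other set describes a cascade on $S$, in which the demands rise in proportion to
$\Sigma y_S$, together with a Gaussian fluctuation of the rest of the network.

\begin{theorem}\label{main}
Under (\ref{regime}), $J(k)\to\infty$, and $-\log\alpha(k)/J(k)$ stays bounded away from zero and
infinity. If $J(k)=o(k)$, or equivalently $-\log\alpha(k)=o(k)$, then
\[
\lim\frac{-\log\alpha(k)}{J(k)}=1.
\]
\end{theorem}

We always have $J(k)\le C\min(k^2/d,d)$. The condition $J(k)=o(k)$ therefore holds on every network
if $k=o(d)$ or $k/d\to\infty$. It can fail only where $k$ and $J(k)$ are both of order $d$.

\begin{theorem}\label{local}
Assume (\ref{regime}) and $J(k)=o(\min(k^2/d,d))$, and fix $\epsilon>0$. Conditional on failure,
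with probability tending to one, the LP is feasible and there is a set $S$ such that
\[
|S|\le CJ(k),\qquad J_S(k)\le(1+\epsilon)J(k),\qquad \sum_{i\notin S}u_i(X-b)\le m+\epsilon k.
\]
\end{theorem}

To prove these results we use Gaussian isoperimetry to write $X$ as a typical vector plus a
perturbation $h$ of norm $O(\sqrt{J})$. We then let the network absorb $h$ alone, using most of its
margins. The cost of doing so is the cascade term. By Theorem \ref{stable}, what remains of $h$ acts
linearly on the rest of the network. The proofs, in Appendix \ref{a:main}, use the tilts defined in
the next section.

\section{An Efficient Algorithm: Importance Sampling}\label{s:is}

\begin{definition}
An unbiased estimator $Z$ of $\alpha(k)$ is asymptotically optimal in work if
$\log EZ^2/\log\alpha(k)\to2$, and its set-up and each replication take at most
$d^{O(1)}\alpha(k)^{-o(1)}$ operations.
\end{definition}

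An operation is an arithmetic step, the generation of a normal or uniform variable, or the solution
of a linear or convex quadratic program over $\Y$. With such an estimator, any fixed relative
accuracy costs $d^{O(1)}\alpha(k)^{-o(1)}$ operations. The IS estimator of \cite{bln} does not have
this property here. By Assumptions 3 and 4 its likelihood ratio is at least $c$, so its second
moment is at least $c\,\alpha(k)$.

\subsection{A Dictionary of Tilts}\label{s:dict}

The construction has two parameters, $k_0>0$ and $z_0\ge1$. They should have the order of $k$ and
$\sqrt{J(k)}$, respectively.

For the bulk of the network we smooth the cost. Let $\eta=\min\{1,(z_0/\sqrt d)^{1/2}\}$ and
\begin{equation}\label{F}
F(x)=\max_{y\in\Y}\big\{y'(x-b)-\tfrac\eta2\|y\|^2\big\}.
\end{equation}
The maximizer is $\nabla F(x)$. It is the projection of $(x-b)/\eta$ onto $\Y$, so it is
$(1/\eta)$-Lipschitz in $x$.

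For cascades we use the stochastic matrices $R_t=t^{-1}(I-(1-1/t)A)^{-1}$. Put
\[
H=\min\{k_0/z_0^2,d\},\qquad t=\max\{2,H^{1/4}\},\qquad n=\lfloor z_0^2H^{-1/16}\rfloor.
\]
Let $\N$ be the set of unit vectors $\Sh y/\|\Sh y\|$, where $y$ is either $\one$ or, if $n\ge1$, a
sum of $n$ columns of $R_t$ with repetitions allowed.

The dictionary $\D$ consists of the triples $(p,q,e)$ with $e\in\N$ and with $p,q$ multiples of
$1/\lceil z_0\rceil$ in $[0,\lceil z_0\rceil]$. We identify a triple with the random variable
\begin{equation}\label{W}
W=z_0\Big(p\,\frac{F(X)-EF(X)}{\sqrt d}+q\,e'G\Big).
\end{equation}
The algorithm approximates the exponential tilt by $W$ using only $\nabla F$.

\subsection{Algorithm Implementation}

The inputs are the network, the threshold $m+k$, and any $k_0\in[k/2,2k]$. By Theorem
\ref{moments}(b), subtracting the cost of one naive replication from the threshold gives such a
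$k_0$ with probability tending to one.
\begin{enumerate}
\item (Set-up.) Try $z_0=1,2,4,\dots$, building $\N$ each time, and stop as soon as
\begin{equation}\label{stop}
z_0\sqrt d+\max_{e\in\N}L(z_0\Sh e-b)\ge k_0.
\end{equation}
\item Draw $(p,q,e)$ uniformly from $\D$, and draw independent standard Gaussian vectors
$G_1,\dots,G_d$.
\item Set $B_0=0$. For $j=0,\dots,d-1$ compute
\[
\hat v_j=\frac1d\sum_{l=1}^d\nabla F\Big(\Sh\big(B_{j/d}+\sqrt{1-j/d}\;G_l\big)\Big),\qquad
\hat a_j(p,q,e)=z_0\Big(\frac{p\,\Sh\hat v_j}{\sqrt d}+qe\Big),
\]
and draw the increment $\Delta_j=B_{(j+1)/d}-B_{j/d}$ from $N(\hat a_j(p,q,e)/d,\,I/d)$.
\item For every $W\in\D$ compute
$\mathcal L_W=\exp\sum_j\big(\hat a_j(W)'\Delta_j-\|\hat a_j(W)\|^2/2d\big)$, and return
\[
Z=\frac{|\D|}{\sum_{W\in\D}\mathcal L_W}\;1\{L(\Sh B_1-b)>m+k\}.
\]
\end{enumerate}
Steps 2--4 are repeated independently and the outputs are averaged. One replication solves $d^2$
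quadratic programs and one LP.

\subsection{Asymptotic Optimality}

\begin{theorem}\label{is}
The estimator $Z$ is unbiased. Under (\ref{regime}) and $J(k)=o(k)$, it is asymptotically optimal
in work.
\end{theorem}

The dictionary has only $e^{o(J)}$ elements. Yet outside an event of probability much smaller than
$\alpha(k)^2$, every failure makes one of the ratios $\mathcal L_W$ at least $e^{(1-o(1))J}$. The
proof is in Appendix \ref{a:is}.

\section{Examples}\label{s:ex}

\subsection{Example 1: Planar Networks}

\begin{theorem}\label{planar}
If the pairs $\{i,j\}$ with $a_{ij}+a_{ji}>0$ form a planar graph, then $J(k)\le Ck^{2/3}$ for
large $k$. Under (\ref{regime}) alone, therefore, $-\log\alpha(k)\sim J(k)$, the estimator $Z$ is
asymptotically optimal in work, and eventually $\alpha(k)\ge\exp(-Ck^{2/3})$.
\end{theorem}

\subsection{Example 2: Lattices}

Take the torus $(\mathbb Z/\ell\mathbb Z)^\nu$ with $d=\ell^\nu$, equal splitting among the $2\nu$
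neighbors, $\Sigma=I$ and $b=\beta\one$. Here $\nu\ge1$ and $\beta>0$ are fixed. Let $\kappa$ be
the volume of the unit ball in $\mathbb R^\nu$, and put
\[
\gamma=\frac\nu{\nu+2},\qquad
c_\nu=\frac{\nu+2}{\nu+4}\,\beta^2\kappa\left(\frac{(\nu+2)(\nu+4)}{2\nu\beta\kappa}\right)^{\gamma}.
\]

\begin{theorem}\label{lattice}
If $k/\sqrt d\to\infty$ and $k=o(d^{1/\gamma})$, then
\begin{equation}\label{lat}
-\log\alpha(k)\sim\min_{0\le x\le k}\Big\{\frac{(k-x)^2}{2\sigma^2}+c_\nu x^\gamma\Big\}.
\end{equation}
\end{theorem}

The term $c_\nu x^\gamma$ is the exponent of a cascade of cost $x$ on a Euclidean ball. Elementary
calculus shows that the minimizer in (\ref{lat}) is $x=0$ up to
\[
k_c=\frac{\nu+4}4\left(\frac{4c_\nu\sigma^2}{\nu+2}\right)^{(\nu+2)/(\nu+4)},
\]
where it jumps to $4k_c/(\nu+4)$. For the square grid, $k_c$ has order $d^{2/3}$, and the cascade
appears with two thirds of the excess cost. For an excess $\theta$ per node on the square grid,
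\[
\alpha(\theta d)=\exp\Big(-(1+o(1))\sqrt{8\pi\beta^3\theta d/3}\Big),
\]
where $\pi$ is the usual constant. Both examples are proved in Appendix \ref{a:ex}.

\section{Final Comments}\label{s:final}

The rate (\ref{rate}) depends on the bulk of the network only through the variance $\sigma^2$, and
on cascades only through exit times. Three questions remain.
\begin{itemize}
\item Exponential regime: when $k$ and $J(k)$ are both of order $d$, we determine only the order of
$\log\alpha(k)$, and we claim no efficiency for $Z$.
\item Other demand laws: Theorem \ref{stable} is deterministic, but the sharp constants rely on
Gaussian isoperimetry.
\item Moderate sizes: our guarantees are asymptotic, and the error terms in the proofs decay
slowly. We have not tested the algorithm numerically.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{stable}}\label{a:stable}

Write $\langle f,g\rangle_\pi=\sum_i\pi_if_ig_i$ and
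$\En(f)=\langle f,(I-A)f\rangle_\pi=\frac12\sum_{i,j}\pi_ia_{ij}(f_i-f_j)^2$. The reversed chain
has the same form $\En$. Along any simple path in the graph of Assumption 2, the squared increments
of $f$ sum to at most $2K\En(f)$.

Let $\Gamma_S(i,j)$ be the expected number of visits to $j$ before leaving $S$, starting from $i$.
Then $y_S=\Gamma_S\one$ and $\pi_i\Gamma_S(i,j)=\pi_j\hat\Gamma_S(j,i)$. In particular
$\pi'y_S=\pi'\hat y_S$.

\begin{lemma}\label{exit}
For every proper $S$ and every $t\ge2$:
\begin{description}
\item[(a)] $\|y_S\|_\infty,\|\hat y_S\|_\infty\le C|S|^2$.
\item[(b)] $\|y_S\|_4\le C\|\hat y_S\|_4$.
\item[(c)] The entries of $R_t$, and of its analogue for $\hat A$, are at most $C(t^{-1/2}+d^{-1})$.
\end{description}
\end{lemma}

\begin{proof}
(a) We have $\En(y_S)=\pi'y_S\le K|S|\|y_S\|_\infty$. A path of at most $|S|$ edges leads from a
maximizer of $y_S$ out of $S$. Hence $\|y_S\|_\infty^2\le2K|S|\En(y_S)$, which gives the bound. The
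same argument applies to $\hat y_S$.

(b) Let $S_t=\{y_S>t\}$. By (P1),
\[
\pi'(y_S-t)^+\le\pi'y_{S_t}=\pi'\hat y_{S_t}\le\sum_{i\in S_t}\pi_i\hat y_S(i).
\]
Multiplying by $t^2$ and integrating over $t>0$ gives
$\sum_i\pi_iy_S(i)^4\le4\sum_i\pi_i\hat y_S(i)y_S(i)^3$. Now apply H\"older's inequality.

(c) Let $g$ be column $j$ of $tR_t$. It is a discounted Green function, so its maximum is $g_j$.
Pairing the equation for $g$ with $g$ gives
$t^{-1}\langle g,g\rangle_\pi+(1-1/t)\En(g)=\pi_jg_j$. Thus $\|g\|^2\le Ktg_j$ and
$\En(g)\le2Kg_j$. Sum the increments of $g^2$ along a simple path from $j$ to a minimizer of $g$.
By Cauchy--Schwarz,
\[
g_j^2\le\|g\|^2/d+C\En(g)^{1/2}\|g\|\le C(t/d+\sqrt t)\,g_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
Put $\bar S=\bar S(\bar r)$ and $\rho=\|\tilde r-r\|/\sqrt d$. By (P2) and (P3), every dual optimum
for a net demand below $\bar r$ is at most $y_{\bar S}$. Lemma \ref{exit}(b) gives
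$\|y_{\bar S}\|_4\le C_Md^{1/4}$, which proves the first claim.

By monotonicity of $u$ and convexity of $L$,
\[
\|u(\tilde r)-u(r)\|_1\le2L(r\vee\tilde r)-L(r)-L(\tilde r)\le y(r\vee\tilde r)'|\tilde r-r|
\le C_M\rho d.
\]
So $w=w(r)$ and $\tilde w=w(\tilde r)$ satisfy $\|\tilde w-w\|_1\le C_M\rho d$. Let
$U=\{i:|w_i|\le|\tilde w_i-w_i|\}$. By H\"older's inequality and (\ref{hyp}),
\[
|U|\le\sum_i|\tilde w_i-w_i|^{1/3}|w_i|^{-1/3}\le C_M\rho^{1/3}d.
\]

Both $y$ and $\tilde y$ lie between $y_{S_1}$ and $y_{S_2}$, where $S_1=S(r)\cap S(\tilde r)$ and
$S_2=\bar S(r)\cup\bar S(\tilde r)\subseteq\bar S$. Moreover $S_2\setminus S_1\subseteq U$. The
strong Markov property at the exit from $S_1$ gives
$y_{S_2}-y_{S_1}\le\Gamma_{\bar S}(y_{\bar S}1_U)$. Therefore
\[
\|\tilde y-y\|_1\le\sum_{j\in U}\pi_j\hat y_{\bar S}(j)y_{\bar S}(j)\le C_Md^{1/2}|U|^{1/2}
\le C_M\rho^{1/6}d.
\]
The inequality $\|f\|\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ completes the proof.
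\end{proof}

\section{Proof of Theorem \ref{moments}}\label{a:moments}

\begin{proof}
(a) The bound on $P(\G_\delta^c)$ is a Gaussian tail bound. Given the other coordinates, $X_i$ is
Gaussian with variance at least $1/K$. Where it is defined, $w_i(X-b)$ increases in $X_i$ with slope
at least one. Hence $P\{|w_i(X-b)|\le t,\ \G_\delta\}\le Ct$, which gives the second bound.

For the third, work on $\G_\delta$. Put $\bar r=X-\delta b$ and $r^\circ=X-\delta b/2$, and let
$f=u(r^\circ)/\pi$ and $\zeta=r^\circ/\pi$, with coordinatewise division. Then
$f=(\zeta+\hat Af)^+$. So $f\ge\hat\Gamma_S\zeta$ for every proper $S$, with equality for
$S=S(r^\circ)$. In the same way
$\hat\Gamma_{\bar S(\bar r)}(\bar r/\pi)=u(\bar r)/\pi\ge0$. It follows that
\[
f\ge\hat\Gamma_{\bar S(\bar r)}\zeta\ge\frac{\delta}{2K^2}\,\hat y_{\bar S(\bar r)}.
\]
Also $u(\bar r)\le Kf$. It is thus enough to prove $E[f_i^4;\G_\delta]\le C_\delta$.

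Run the reversed chain $\xi$ from $i$, independently of $X$, and let $Z_n=\sum_{j<n}\zeta(\xi_j)$.
Then $f_i=E[Z_\tau\mid X]$, where $\tau$ is the exit time from $S(r^\circ)$. Lemma \ref{exit}(a)
and the Markov property give $E[(\tau-d^3)^+\mid X]\le Cd^2e^{-cd}$. Since
$Z_\tau\le\max_{n\le d^3}Z_n^++(\tau-d^3)^+\|\zeta\|_\infty$, Jensen's inequality yields
\[
E[f_i^4;\G_\delta]\le C+C\sum_{n\le d^3}E(Z_n^+)^4.
\]

Let $n\le d^3$. By Lemma \ref{exit}(c), from any starting point the expected number of visits to a
given node in $n$ steps is at most $C(\sqrt n+n/d)\le Cn^{2/3}$. By the strong Markov property this
number of visits has an exponential tail on the scale $n^{2/3}$. A union bound over the times of
first visits shows that, outside an event of probability $Cn\exp(-cn^{1/6})$, no node is visited
more than $n^{5/6}$ times. Given such a path, $Z_n$ is Gaussian with mean at most
$-\delta n/2K^2$ and variance at most $Kn^{11/6}$. Thus $P\{Z_n>0\}\le Cn\exp(-c_\delta n^{1/6})$.
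Since $EZ_n^8\le Cn^8$, the sum above is at most $C_\delta$ by Cauchy--Schwarz.

(b) Define $L^\circ(x)=\max_{S\ne[d]}y_S'(x-b)$. It is $Cd^{5/2}$-Lipschitz by Lemma
\ref{exit}(a), and its gradient is nonnegative. Where $x-b$ is strictly feasible,
$L^\circ(x)=L(x-b)$, and $\nabla L^\circ(x)=y(x-b)$ almost everywhere. Since $P(\G_1^c)$ is
exponentially small,
\begin{equation}\label{Lo}
EL^\circ(X)=m+o(1),\qquad \Var L^\circ(X)=\sigma^2+o(1).
\end{equation}
Part (a) gives $m\le Cd$ and, with Lemma \ref{exit}(b), $E\|\nabla L^\circ(X)\|^2\le Cd$. The
Gaussian Poincar\'e inequality then gives $\sigma^2\le Cd$. Projection onto linear functions gives
$\Var L^\circ(X)\ge\|\Sh E\nabla L^\circ(X)\|^2$. This is at least $cd$, because each coordinate of
$E\nabla L^\circ(X)$ is at least $P\{X_i>b_i,\ \G_1\}\ge c$.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{local}}\label{a:main}

Throughout, $z=\sqrt{2J(k)}$, $z_\infty=\one'b/\|\Sh\one\|$ and
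$\omega(y)=(\sigma^2+y'\Sigma y)^{1/2}$. Note that $z_\infty$ has order $\sqrt d$.

\subsection{Two Deterministic Lemmas}

\begin{lemma}\label{absorb}
Let $0\le\epsilon\le1/2$ and $b_\epsilon=(1-\epsilon)b$, and let $h-b_\epsilon$ be strictly
feasible. Put $v=u(h-b_\epsilon)$ and $h^\circ=h-(I-A')v$. Then
\[
h^\circ\le b_\epsilon,\qquad\|h^\circ\|\le C\|h\|,\qquad
\|h^\circ-h\|_1+|S(h-b_\epsilon)|\le C\|h\|^2.
\]
If $r+h^\circ$ is strictly feasible, then so is $r+h$, and $u(r+h)\le u(r+h^\circ)+v$.
\end{lemma}

\begin{proof}
By (P2), $h^\circ=(h+A'v)\wedge b_\epsilon$. Hence $f=h^\circ-h\wedge b_\epsilon$ is nonnegative.
Since $\one'h^\circ=\one'h$, we have $\|f\|_1=\|(h-b_\epsilon)^+\|_1\le C\|h\|^2$. This bounds
$\|h^\circ-h\|_1$. Next, $|h_i^\circ|\le|h_i|+\min(f_i,K)$, so
$\|h^\circ\|^2\le2\|h\|^2+2K\|f\|_1$. On $S(h-b_\epsilon)$ we have $h_i^\circ\ge1/2K$, which bounds
the size of this set. Finally, $u(r+h^\circ)+v$ is primal feasible for $r+h$.
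\end{proof}

\begin{lemma}\label{dual}
For all $y\in\Y$,
\begin{equation}\label{key}
k+b'y\ge z\,\omega(y).
\end{equation}
If $z<z_\infty$, the minimum in (\ref{rate}) is attained at a proper set $S^*$ with
$|S^*|\le Cz^2$.
\end{lemma}

\begin{proof}
Let $\zeta=(k+b'y)/\omega(y)$. Since $z\le z_\infty$, we may assume $\zeta<z_\infty$. Put
$h=\zeta\Sigma y/\omega(y)$. Then $\|\Sigma^{-1/2}h\|\le\zeta$, so $\one'h<\one'b$. By Lemma
\ref{absorb}, the set $S=S(h-b)$ has at most $C\zeta^2$ nodes. Optimality of $y_S$ and
Cauchy--Schwarz give
\[
k=\frac{\zeta\sigma^2}{\omega(y)}+y'(h-b)\le\frac{\zeta\sigma^2}{\omega(y)}+y_S'(h-b)
\le\zeta\,\omega(y_S)-b'y_S.
\]
Thus $z^2\le2J_S(k)\le\zeta^2$, which is (\ref{key}). For the second claim, start from the
exit-time vector of any minimizing set.
\end{proof}

We write $y^*=y_{S^*}$. From (\ref{rate}) and Theorem \ref{moments}(b),
\begin{equation}\label{basic}
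z\sigma\le k,\qquad z\sqrt d\le Ck,\qquad z\le C\sqrt d.
\end{equation}
If $z$ were bounded along a subsequence, Lemmas \ref{dual} and \ref{exit}(a) would bound $\|y^*\|$.
This would force $z\ge ck/\sqrt d$, contrary to (\ref{regime}). Hence $z\to\infty$.

After passing to a subsequence, we are in one of three cases.
\begin{description}
\item[Case 1:] $z=o(\sqrt d)$.
\item[Case 2:] $z$ has order $\sqrt d$, and $k/d\to\infty$.
\item[Case 3:] $z$ has order $\sqrt d$, and $k$ has order $d$.
\end{description}
By (\ref{basic}), $J(k)=o(k)$ exactly in Cases 1 and 2. In these two cases we use the objects of
Section \ref{s:dict}, with any $z_0$ and $k_0$ within fixed constant factors of $z$ and $k$. Then
$H\to\infty$, $z^2H=O(k)$, and $d/z^2=O(H^2)$ by (\ref{basic}). In Case 1 we also have $\eta\to0$
and $\eta\ge d^{-1/4}$. Constants may now depend on those fixed factors.

\subsection{The Net and the Smoothed Cost}

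\begin{lemma}\label{net}
In Cases 1 and 2, $\log|\N|$ and $\log|\D|$ are $o(z^2)$. Fix $M$. Uniformly over proper sets $S$
with $|S|\le Mz^2$ and $\|y_S\|\ge z_0H^{1/2}$, some positive multiple $\tilde y$ of a sum of $n$
columns of $R_t$ satisfies
\[
\|\tilde y-y_S\|=o(\|y_S\|),\qquad\|\tilde y\|_1\le C_Mz\|\tilde y\|.
\]
\end{lemma}

\begin{proof}
If $n=0$, then $|\N|=1$. Otherwise $n\ge z_0^2H^{-1/16}/2$ and $d/n=O(H^3)$. Counting multisets
gives $\log|\N|\le1+n(1+\log(1+d/n))=o(z^2)$. The grid for $(p,q)$ has $O(z^4)$ points.

Let $y=y_S$ be as stated. By Lemma \ref{exit}(a), $z_0H^{1/2}\le C_Mz^5$. So $H\le C_Mz^8$, and
$n\to\infty$. Also $\|y\|_1\le C_Mz\|y\|$. Since $I-R_t=(t-1)R_t(I-A)$ and $y\in\Y$, we have
$y-R_ty\le t\one$. As $R_t$ is a contraction in $\ell^2(\pi)$,
\[
\|y-R_ty\|^2\le2\langle y,y-R_ty\rangle_\pi\le2Kt\|y\|_1\le C_MH^{-1/4}\|y\|^2.
\]

Now draw $n$ independent columns of $R_t$, choosing column $j$ with probability $y_j/\|y\|_1$. Let
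$\tilde y$ be $\|y\|_1$ times their average, so that $E\tilde y=R_ty$. Each column has sum at most
$K$. By Lemma \ref{exit}(c) and $H\le d$, its squared norm is at most $CH^{-1/8}$. Therefore
\[
E\|\tilde y-R_ty\|^2\le C\|y\|_1^2H^{-1/8}/n\le C_MH^{-1/16}\|y\|^2.
\]
Some outcome achieves this bound, and every outcome has $\|\tilde y\|_1\le K\|y\|_1$.
\end{proof}

By the optimality condition for (\ref{F}), $\nabla F(x)$ is dual optimal for the net demand
$r-\eta\nabla F(x)\le r$, where $r=x-b$. Applying the two claims of Theorem \ref{stable} in turn,
we find that under its hypotheses
\begin{equation}\label{grad}
\|\nabla F(x)-y(r)\|\le C_M\eta^{1/18}\sqrt d.
\end{equation}

\begin{lemma}\label{smooth}
In Case 1, $\Var F(X)\sim\sigma^2$. For fixed $M$, uniformly over $y$ with $\|y\|_1\le Mz\|y\|$, we
have $\Cov(F(X),y'X)=o(\sqrt d\,\|y\|)$.
\end{lemma}

\begin{proof}
By (\ref{grad}) and Theorem \ref{moments}(a), $\|\nabla F(X)-\nabla L^\circ(X)\|^2/d\to0$ in
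probability. On $\G_1$, both gradients lie between $0$ and $y_{\bar S(X-b)}$, and
$E[\|y_{\bar S(X-b)}\|_4^4;\G_1]\le Cd$. This gives uniform integrability on $\G_1$. The complement
of $\G_1$ contributes an exponentially small amount, since $\|\nabla F(X)\|\le d^{1/4}\|X-b\|$. The
Poincar\'e inequality now gives $\Var(F(X)-L^\circ(X))=o(d)$, and (\ref{Lo}) gives the first claim.

The same bounds show that $\|E\nabla F(X)\|_4\le Cd^{1/4}$. By Assumption 4, $\Sigma$ has norm at
most $K$ on $\ell^4$. Hence
\[
|\Cov(F(X),y'X)|=|y'\Sigma E\nabla F(X)|\le Cd^{1/4}\|y\|_1^{1/2}\|y\|^{1/2}
\le C_Md^{1/4}z^{1/2}\|y\|.\qedhere
\]
\end{proof}

Call an event \emph{negligible} if its probability is eventually below $e^{-Mz^2}$ for every $M$.
Write $G=B_1$ for a standard Brownian motion $B$ in $\mathbb R^d$. Let $W$ have the form (\ref{W}),
with any unit vector $e$. The Clark--Ocone formula, which here is It\^o's formula for the heat
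semigroup, gives
\begin{equation}\label{co}
W=\int_0^1a_s'\,dB_s,\qquad a_s=z_0qe+E[\psi(B_1)\mid B_s],\qquad
\psi(g)=\frac{z_0p}{\sqrt d}\Sh\nabla F(\Sh g).
\end{equation}
Let $\langle W\rangle=\int_0^1\|a_s\|^2ds$.

\begin{lemma}\label{qv}
Suppose that $p=0$, or that we are in Case 1 and $p=O(1)$. Then, uniformly in $W$,
$\langle W\rangle^{1/2}=(\Var W)^{1/2}+o(z)$ outside a negligible event.
\end{lemma}

\begin{proof}
If $p=0$, then $\langle W\rangle=\Var W$. Otherwise $\psi$ has Lipschitz constant
$O(z_0/(\eta\sqrt d))=O(\eta)$, and so does $a_s$ as a function of $B_s$. Thus
$\langle W\rangle^{1/2}$ is $O(\eta)$-Lipschitz in the Cameron--Martin norm. Its second moment is
$\Var W$, so its mean is $(\Var W)^{1/2}+O(\eta)$. By Gaussian concentration \cite{ledoux}, a
deviation of $\eta^{1/2}z$ has probability at most $2\exp(-cz^2/\eta)$.
\end{proof}

\subsection{Perturbations of a Typical Demand}

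Fix $0<\epsilon\le1/2$. Let $\mathcal T$ be the set of $g\in\mathbb R^d$ for which $x=\Sh g$
satisfies the following conditions.
\begin{itemize}
\item $\one'x<\epsilon\one'b/2$, and (\ref{hyp}) holds with $r=x-b$ and $\bar r=x-\epsilon b$.
\item $|L(x-b)-m|\le M\sqrt d$.
\item In Cases 1 and 2, $\max_{e\in\N}|e'g|\le M(1+\log|\N|)^{1/2}$, which is $o(z)$.
\item In Case 1, $|F(x)-EF(X)|\le M\sqrt d$ and $\|x1_{S^*}\|\le Mz$.
\end{itemize}
By Theorem \ref{moments}, Lemma \ref{smooth} and Markov's inequality, we can choose
$M=M(\epsilon)$ so that eventually $P\{G\in\mathcal T\}\ge3/4$.

For fixed $\Lambda>0$, let $\B$ be the event that $G=g+\tilde g$ for some $g\in\mathcal T$ and
$\|\tilde g\|\le\Lambda z$. The Gaussian isoperimetric inequality \cite{ledoux} gives
\begin{equation}\label{iso}
P(\B^c)\le e^{-\Lambda^2z^2/2}.
\end{equation}
On $\B$ write $x=\Sh g$, $r=x-b$ and $h=\Sh\tilde g$, so that $X-b=r+h$. All error terms below are
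uniform on $\B$, for fixed $\epsilon$ and $\Lambda$.

Suppose that $h-b_\epsilon$ is strictly feasible, as it eventually is in Case 1. Take $v$ and
$h^\circ$ from Lemma \ref{absorb}. Then $r+h^\circ\le\bar r$, so Theorem \ref{stable} applies with
$\tilde r=r+h^\circ$. Lemma \ref{absorb} and convexity give
\begin{align}
L(X-b)&\le L(r+h^\circ)+L(h-b_\epsilon),\label{split}\\
L(r+h^\circ)&\le L(r)+y(r+h^\circ)'h^\circ\le m+M\sqrt d+C_\epsilon\Lambda z\sqrt d.\label{rough}
\end{align}

In Case 1 we can be more precise. Put $N=(F(X)-EF(X))/\sigma$. Expand $F$ about $x$. The remainder
is at most $\|h\|^2/2\eta=o(z\sqrt d)$, so (\ref{grad}) gives
\begin{equation}\label{N}
\sigma N=y(r)'h+o(z\sqrt d).
\end{equation}
In particular $N=O(z)$. Theorem \ref{stable} gives $\|y(r+h^\circ)-y(r)\|=o(\sqrt d)$. Moreover
\[
|y(r)'(h^\circ-h)|\le\|y(r)\|_4\|h^\circ-h\|_1^{1/2}\|h^\circ-h\|^{1/2}=O(d^{1/4}z^{3/2})
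=o(z\sqrt d).
\]
Insert these two estimates into the middle expression of (\ref{rough}). With (\ref{split}) and
(\ref{basic}) we obtain
\begin{equation}\label{upper}
L(X-b)\le m+\sigma N+L(h-b_\epsilon)+o(k).
\end{equation}
In Case 2 we set $N=0$. Then (\ref{upper}) follows directly from (\ref{split}) and (\ref{rough}),
because $z\sqrt d=o(k)$.

There is a matching lower bound in Case 1. By (P1), $y(r)\vee y^*\in\Y$, so
\[
L(X-b)\ge L(r)+y(r)'h+y^*{}'(X-b)-(y(r)\wedge y^*)'(X-b).
\]
The subtracted term is at most $\|y(r)\|_4|S^*|^{1/4}\|X1_{S^*}\|=O(d^{1/4}z^{3/2})$. By (\ref{N}),
\begin{equation}\label{lower}
L(X-b)\ge m+\sigma N+y^*{}'(X-b)-o(k).
\end{equation}

Call $W\in\D$ \emph{admissible} if $\Var W\le(1+\epsilon)z^2$, and $p\le C$ in Case 1, or $p=0$ in
Case 2. Here $C$ is a sufficiently large constant.

\begin{lemma}\label{cover}
In Cases 1 and 2, eventually, failure on $\B$ implies that $W\ge(1-3\epsilon)z^2$ for some
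admissible $W$.
\end{lemma}

\begin{proof}
We first find $e\in\N$ and $\theta_1,\theta_2\in[0,1]$, with $\theta_1=0$ in Case 2, such that
\begin{equation}\label{theta}
\theta_1N+\theta_2e'G\ge(1-2\epsilon)z,\qquad\Var(\theta_1N+\theta_2e'G)\le1+o(1).
\end{equation}

If $\one'h\ge\one'b_\epsilon$, take $e=\Sh\one/\|\Sh\one\|$. Then
$e'\tilde g\ge(1-\epsilon)z_\infty\ge(1-\epsilon)z$ and $e'g=o(z)$. So $(\theta_1,\theta_2)=(0,1)$
works.

Otherwise let $y=y(h-b_\epsilon)$, whose support has $O(z^2)$ nodes by Lemma \ref{absorb}. Failure,
(\ref{upper}) and (\ref{key}) imply
\[
\sigma N+y'h\ge(1-\epsilon)(k+b'y)\ge(1-\epsilon)z\,\omega(y).
\]
If $\|y\|<z_0H^{1/2}$, then $y'h=O(z^2H^{1/2})=o(k)$. Hence
$\sigma N\ge(1-2\epsilon)k\ge(1-2\epsilon)z\sigma$. This is impossible in Case 2, and in Case 1 we
take $(\theta_1,\theta_2)=(1,0)$.

If $\|y\|\ge z_0H^{1/2}$, take $\tilde y$ from Lemma \ref{net} and let
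$e=\Sh\tilde y/\|\Sh\tilde y\|$. Then
\[
y'h=\|\Sh y\|\big(e'\tilde g+o(z)\big)=\|\Sh y\|\big(e'G+o(z)\big).
\]
Take $\theta_2=\|\Sh y\|/\omega(y)$, and in Case 1 take $\theta_1=\sigma/\omega(y)$. The variance
bound in (\ref{theta}) follows from Lemma \ref{smooth}.

Finally, $z(\theta_1N+\theta_2e'G)$ has the form (\ref{W}) with bounded $p$ and $q$. Rounding $p$
and $q$ to the grid changes its value on $\B$ by $O(z)$ and its standard deviation by $O(1)$.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Upper bound in Cases 1 and 2.} Take $\Lambda=2$ and $\epsilon$ small. For admissible $W$,
Lemma \ref{qv} gives $\langle W\rangle\le(1+2\epsilon)z^2$ outside a negligible event. The
exponential martingale inequality gives
\[
P\{W\ge(1-3\epsilon)z^2,\ \langle W\rangle\le(1+2\epsilon)z^2\}
\le\exp\Big(-\frac{(1-3\epsilon)^2z^2}{2(1+2\epsilon)}\Big).
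\]
Sum over the $e^{o(z^2)}$ admissible $W$, and use Lemma \ref{cover} and (\ref{iso}). Letting
$\epsilon\to0$ gives $\liminf(-\log\alpha(k))/J(k)\ge1$.

\emph{Lower bound in Case 1.} Let $W=z(\sigma N+y^*{}'X)/\omega(y^*)$. Since
$\|y^*\|_1\le Cz\|y^*\|$, Lemmas \ref{smooth} and \ref{qv} give $\langle W\rangle=(1+o(1))z^2$
outside a negligible event. By the Dambis--Dubins--Schwarz theorem \cite{ry},
$W=\tilde B(\langle W\rangle)$ for a scalar Brownian motion $\tilde B$. So, up to a negligible
probability, $P\{W\ge(1+\epsilon)z^2\}$ is at least
\[
P\{\tilde B((1-\epsilon)z^2)\ge(1+2\epsilon)z^2\}\;
P\Big\{\min_{s\le2\epsilon z^2}\tilde B(s)\ge-\epsilon z^2\Big\}\ge e^{-(1+C\epsilon)z^2/2}.
\]
On $\{W\ge(1+\epsilon)z^2\}$ we have $\sigma N+y^*{}'X\ge(1+\epsilon)(k+b'y^*)$. On $\B$, this
implies failure by (\ref{lower}). With $\Lambda=2$ and $\epsilon$ small, (\ref{iso}) is of smaller
order than the last display. Letting $\epsilon\to0$ gives $\limsup(-\log\alpha(k))/J(k)\le1$.

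\emph{Lower bound in Case 2.} If $z=z_\infty$, use $\alpha(k)\ge P\{\one'X>\one'b\}$. Otherwise use
$\alpha(k)\ge P\{y^*{}'X>m+k+b'y^*\}$. Here $m=o(k)$. Also $\omega(y^*)\ge k/z$ and
$z\sigma=o(k)$, so $\|\Sh y^*\|\sim\omega(y^*)$. Both events are half-spaces at distance
$(1+o(1))z$ from the origin in the variable $G$.

\emph{Case 3.} Infeasibility gives $\alpha(k)\ge e^{-Cd}$. For the upper bound take
$\epsilon=1/2$ and a small $\Lambda<1/2$. On $\B$ we have
$\one'h\le\Lambda\one'b$, so $h-b/2$ is strictly feasible. By (\ref{key}),
\[
L(h-b/2)\le\sup_{y\in\Y}\{\Lambda z\,\omega(y)-b'y/2\}\le k/2.
\]
Then (\ref{split}), (\ref{rough}) and (\ref{basic}) give $L(X-b)\le m+k/2+C\Lambda k+o(k)$. For
small $\Lambda$ there is thus no failure on $\B$, and $\alpha(k)\le e^{-\Lambda^2z^2/2}$.

Every subsequence has a further subsequence in one of the three cases, so the theorem follows.
\end{proof}

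\begin{proof}[Proof of Theorem \ref{local}]
We are in Case 1, and $z\sqrt d=o(k)$. Take $\Lambda=1+\epsilon$. By (\ref{iso}) and Theorem
\ref{main}, $P(\B^c)=o(\alpha(k))$.

On $\B$ the LP is feasible. Let $S=S(h-b_\epsilon)$, so that $|S|\le Cz^2$. Since $v$ vanishes off
$S$, Lemma \ref{absorb} and (\ref{rough}) give
\[
\sum_{i\notin S}u_i(X-b)\le L(r+h^\circ)\le m+o(k).
\]
On failure, (\ref{split}) then gives
$(1-\epsilon)(k+b'y_S)\le y_S'h\le(1+\epsilon)z\,\omega(y_S)$. Hence
$J_S(k)\le(1+\epsilon)^2(1-\epsilon)^{-2}J(k)$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{is}}\label{a:is}

\begin{proof}
Let $P$ be the law under which $B$ is a Brownian motion independent of $G_1,\dots,G_d$. Each
$\hat a_j(W)$ depends only on the $G_l$ and on the earlier increments. So the sampling law has
density $|\D|^{-1}\sum_W\mathcal L_W>0$ with respect to $P$. It follows that $Z$ is unbiased, and
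that its second moment is $E_PZ$. For the remaining claims we may assume Case 1 or Case 2.

\emph{The set-up.} We show that Step 1 stops with $z_0$ of order $z$. Suppose $z_0\le\delta z$
with $\delta<1$. By (\ref{key}), $L(z_0\Sh e-b)\le\delta k$ for every unit vector $e$. By
(\ref{basic}), $z_0\sqrt d\le C\delta k$. So (\ref{stop}) fails if $\delta$ is a small constant.

Now suppose $C_1z\le z_0\le2C_1z$, where $C_1\ge4$ is a constant with $C_1\sqrt d\ge3\sigma$. If
$z=z_\infty$, the direction $\Sh\one$ makes the left side of (\ref{stop}) infinite. Otherwise
$k+b'y^*\le z\sigma+z\|\Sh y^*\|$, and there are two possibilities.
\begin{itemize}
\item If $\|y^*\|<z_0H^{1/2}$, then $k\le z\sigma+o(k)$, so $z_0\sqrt d\ge3z\sigma\ge2k$.
\item If not, Lemma \ref{net} provides $e\in\N$ with $e'\Sh y^*\ge\|\Sh y^*\|/2$. The left side of
(\ref{stop}) is then at least $2z\sigma+2z\|\Sh y^*\|-b'y^*\ge2k$.
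\end{itemize}
In each case (\ref{stop}) holds.

The integer $n$ is nondecreasing in $z_0$. Hence each of the $O(\log z)$ nets that are built has
$e^{o(z^2)}$ elements, by the count in Lemma \ref{net}. By Theorem \ref{main},
$e^{o(z^2)}=\alpha(k)^{-o(1)}$. This proves the bounds on the work.

\emph{The likelihood ratios.} We claim that, uniformly over admissible $W$ and outside a negligible
event,
\begin{equation}\label{lr}
\log\mathcal L_W=W-\tfrac12\Var W+o(z^2).
\end{equation}
This is exact if $p=0$, so assume Case 1. Let $a_s$ and $\psi$ be as in (\ref{co}). Extend $\hat a$
to $[0,1)$ as a step function, and put $\Xi=\int_0^1\|a_s-\hat a_s\|^2ds$.

Recall that $\psi$ is $O(\eta)$-Lipschitz, and that $E[\psi(B_1)\mid B_s]$ is the average of
$\psi(B_s+\sqrt{1-s}\,G_1)$ over $G_1$. For $0\le s-j/d\le1/d$, we have $E\|B_s-B_{j/d}\|^2\le1$
and $|\sqrt{1-s}-\sqrt{1-j/d}|\le d^{-1/2}$. Hence $E\|a_s-a_{j/d}\|^2=O(\eta^2)$. Given $B_{j/d}$,
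the vector $\hat a_j$ is an average of $d$ independent terms with mean $a_{j/d}$ and total variance
$O(\eta^2d)$ each. Thus $E\|\hat a_j-a_{j/d}\|^2=O(\eta^2)$, and $E\,\Xi=O(\eta^2)$.

Moreover $\Xi^{1/2}$ is an $O(\eta)$-Lipschitz function of the Gaussian data $(B,G_1,\dots,G_d)$.
By Gaussian concentration, $\Xi\le\eta z^2$ outside a negligible event. The exponential martingale
inequality gives
\[
P\Big\{\Big|\int_0^1(a_s-\hat a_s)'dB_s\Big|>\eta^{1/4}z^2,\ \Xi\le\eta z^2\Big\}
\le2\exp\big(-z^2/(2\eta^{1/2})\big).
\]
So outside a negligible event $\sum_j\hat a_j'\Delta_j=W+o(z^2)$. By Lemma \ref{qv} and the
triangle inequality, also $\sum_j\|\hat a_j\|^2/d=\Var W+o(z^2)$. This proves (\ref{lr}).

\emph{The second moment.} Take $\Lambda=2$. Since $|\D|=e^{o(z^2)}$, (\ref{lr}) holds for all
admissible $W$ at once outside a negligible event. Off this event and on $\B$, Lemma \ref{cover}
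shows that failure implies $\max_W\log\mathcal L_W\ge(1/2-4\epsilon)z^2$.

The dictionary contains $p=q=0$, for which $\mathcal L_W=1$. Hence $Z\le|\D|$ everywhere, as in the
defensive mixtures of \cite{hest}. Therefore, eventually,
\[
E_PZ\le|\D|\big(\alpha(k)e^{-(1/2-4\epsilon)z^2}+2e^{-2z^2}\big).
\]
By Theorem \ref{main}, and since $\epsilon$ is arbitrary, $E_PZ\le\alpha(k)^{2-o(1)}$. Jensen's
inequality gives $E_PZ\ge\alpha(k)^2$.
\end{proof}

\section{Proof of Theorems \ref{planar} and \ref{lattice}}\label{a:ex}

\begin{proof}[Proof of Theorem \ref{planar}]
Put $\rho=k^{2/3}$. If $\rho\ge d/2$, then $J(k)\le J_{[d]}(k)\le C\rho$. Otherwise we use the
theorem of Lipton and Tarjan \cite{lt}: a planar graph on $d$ vertices has a set of at most
$Cd/\sqrt\rho$ vertices whose removal leaves components of size at most $\rho$. For large $k$ at
least $d/2$ nodes remain. Merge the components into at least $d/6\rho$ groups with sizes in
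$[\rho,3\rho]$.

The flux $\phi(S)=\sum_{i\in S,j\notin S}\pi_ia_{ij}$ out of a group goes entirely into the removed
nodes. By stationarity, the fluxes sum to at most $Cd/\sqrt\rho$. So some group $S$ has
$\phi(S)\le C\sqrt\rho$.

Start the chain from the measure $\pi$ restricted to $S$. The mass that has left $S$ by time $t$ is
at most $t\phi(S)$. Taking $t=\lfloor c\sqrt\rho\rfloor$ shows that
$\|y_S\|_1\ge c\rho^{3/2}=ck$. Since $y_S'\Sigma y_S\ge\|y_S\|_1^2/(K|S|)$, we obtain
$J_S(k)\le C|S|\le C\rho$. The other statements follow from Theorems \ref{main} and \ref{is}.
\end{proof}

For the lattice, let $\tau=2\kappa^{-2/\nu}/(\nu+2)$ and $C_*=2\tau^\gamma/(2-\gamma)$.
Saint-Venant's inequality \cite{ps} states that a compactly supported Lipschitz function $f\ge0$ on
$\mathbb R^\nu$ satisfies
\begin{equation}\label{sv}
\Big(\int f\Big)^2\le\tau\,|\{f>0\}|^{1/\gamma}\,\frac1{2\nu}\int|\nabla f|^2.
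\end{equation}
On a compact manifold, the Euclidean isoperimetric inequality holds up to a factor $1+o(1)$ for
domains whose volume tends to zero \cite{bm}. By symmetrization and scaling, (\ref{sv}) therefore
holds up to a factor $1+o(1)$ on the flat torus of side $\ell$ when $|\{f>0\}|=o(\ell^\nu)$. For
$\nu=1$ this is immediate.

\begin{lemma}\label{holder}
On the discrete torus, if $|S|=o(d)$ and $\|y_S\|_1\to\infty$, then
$\|y_S\|^2\le(C_*+o(1))\|y_S\|_1^{2-\gamma}$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. We first show that there is $v_0$ such that, eventually, every $U\subseteq S$
satisfies
\begin{equation}\label{dsv}
\|y_U\|_1\le(1+C\epsilon)\tau v^{1/\gamma},\qquad v=\max(|U|,v_0).
\end{equation}
Put $\phi=\|y_U\|_1$. Since $\En(y_U)=\phi$ with $\pi=\one$, the squared increments of $y_U$ over
all edges sum to $2\nu\phi$. The multilinear interpolation $f$ of $y_U$ therefore has
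$\int f=\phi$ and $\int|\nabla f|^2\le2\nu\phi$.

Consider a unit cell that meets $\{f>t\}$. Either all of its corners lie in $U$, or it has an edge
with increment at least $t/\nu$. Hence $|\{f>t\}|\le v+C\phi/t^2$. Choose $t=(\phi/\epsilon v)^{1/2}$,
so that this volume is at most $(1+C\epsilon)v$. We also have
$\int(f-t)^+\ge\phi-2^\nu vt$. This is at least $(1-C\epsilon)\phi$ if $\phi\ge v/\epsilon^3$, and
then (\ref{sv}) applied to $(f-t)^+$ gives (\ref{dsv}). If $\phi<v/\epsilon^3$, then (\ref{dsv})
holds once $v_0$ is large.

Now let $\varphi(t)=\|(y_S-t)^+\|_1$, so that $-\varphi'(t)=|\{y_S>t\}|$. Apply (P1) and
(\ref{dsv}) to $U=\{y_S>t\}$. This gives $-\varphi'\ge(\varphi/((1+C\epsilon)\tau))^\gamma$ whenever
$\varphi$ exceeds $\varphi_0=(1+C\epsilon)\tau v_0^{1/\gamma}$. Also $-\varphi'\ge1$ whenever
$\varphi>0$. Therefore
\[
\|y_S\|^2=2\int_0^\infty\varphi\,dt=2\int_0^{\|y_S\|_1}\frac{\varphi}{|\varphi'|}\,d\varphi
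\le\varphi_0^2+(1+C\epsilon)\,C_*\|y_S\|_1^{2-\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lattice}]
Let $\Psi(k)$ be the right side of (\ref{lat}). For $y\ne0$ in $\Y$, with $\phi=\|y\|_1$,
\begin{equation}\label{infconv}
\frac{(k+\beta\phi)^2}{2(\sigma^2+\|y\|^2)}
=\min_{x\le k}\Big\{\frac{(k-x)^2}{2\sigma^2}+\frac{(x+\beta\phi)^2}{2\|y\|^2}\Big\}.
\end{equation}
Differentiation shows that for $x>0$,
\begin{equation}\label{cnu}
\min_{\phi>0}\frac{(x+\beta\phi)^2}{2C_*\phi^{2-\gamma}}=c_\nu x^\gamma,
\qquad\text{attained at }\phi=\frac{(\nu+4)x}{\nu\beta}.
\end{equation}

\emph{Upper bound on $J$.} For $R<\ell/2-1$, the function $y(i)=(R^2-|i|^2)^+$ belongs to $\Y$,
because one step of the walk raises the mean of $|i|^2$ by one. As $R\to\infty$,
\[
\|y\|_1\sim\frac{2\kappa R^{\nu+2}}{\nu+2},\qquad
\|y\|^2\sim\frac{8\kappa R^{\nu+4}}{(\nu+2)(\nu+4)}\sim C_*\|y\|_1^{2-\gamma}.
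\]
Let $x$ minimize (\ref{lat}). Along a subsequence where $x$ is bounded, $y=0$ gives
$J(k)\le(1+o(1))\Psi(k)$. Where $x\to\infty$, choose $R$ to match the optimal $\phi$ in
(\ref{cnu}). Then $R\to\infty$ and $R=o(\ell)$, so (\ref{key}) and (\ref{infconv}) give the same
bound. In particular $J(k)=O(k^\gamma)$, which is both $o(k)$ and $o(d)$.

\emph{Lower bound on $J$.} By Lemma \ref{dual}, $J(k)=J_{S^*}(k)$ with $|S^*|=o(d)$. Along a
subsequence where $\|y^*\|_1$ is bounded, $J(k)\sim k^2/2\sigma^2\ge\Psi(k)$. Where
$\|y^*\|_1\to\infty$, use (\ref{infconv}) with $y=y^*$. Values $x\le0$ give at least
$k^2/2\sigma^2$. Values $x>0$ give at least $(1-o(1))\Psi(k)$, by Lemma \ref{holder} and
(\ref{cnu}).

Thus $J(k)\sim\Psi(k)$ and $J(k)=o(k)$, and Theorem \ref{main} applies.
\end{proof}

\end{document}
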